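# Hidden Symmetries and Quadratic Forms in Turnstile Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A turnstile stream defines a signal $\mathbf a\in\mathbb Z^n$. Afterwards we must estimate $\mathbf a^TM\mathbf a$ to within $\epsilon\|\mathbf a\|^2$, where $M$ comes from a known finite family of symmetric matrices of norm at most 1. Noisy hidden subgroup and hidden shift problems have this form. Crouch and McGregor found periods of noisy signals by changing basis and then $\ell_2$ sampling, following Shor's algorithm. We prove that this method, with redundant bases allowed, is universal for such problems. For every family, the one-pass space complexity is polynomially related to the number of non-adaptive single-copy quantum measurements needed to estimate the same observables. The product of passes and space is polynomially related to the number of adaptive measurements. These relations lose a constant factor in $\epsilon$, and factors polynomial in $1/\epsilon$ and in the logarithms of $n$ and of the family size.

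For hidden shifts by any finite orthogonal group $G$ and small constant $\epsilon$, we show that the space complexity is $\sqrt d$, up to factors polynomial in $\log n$ and $\log|G|$. Here $d$ is the largest dimension of an irreducible invariant subspace. Our lower bounds hold for arbitrary algorithms on streams of polynomial length. Our upper bounds are non-uniform and concern space only.

## 1 Introduction

We ask which symmetries of a signal can be detected in small space. Let $G$ be a finite group of orthogonal $n\times n$ matrices, such as a group of coordinate permutations. For a subgroup $H$ and signals $\mathbf a,\mathbf b\in\mathbb R^n$, define

$$\operatorname{dist}_H(\mathbf a)=\min\{\|\mathbf a-\mathbf y\|:h\mathbf y=\mathbf y\text{ for all }h\in H\},\qquad \operatorname{SD}_G(\mathbf a,\mathbf b)=\min_{g\in G}\|\mathbf a-g\mathbf b\| .$$

For the group of cyclic shifts, these are the distance to perfect periodicity and the cyclic shift distance of Crouch and McGregor [8]. To find the period of a noisy signal, they sample its Fourier coefficients in proportion to their squared magnitudes. They suggested that combining sketches with a change of basis would have further uses. Since their idea came from Shor's algorithm, the natural targets are the hidden subgroup and hidden shift problems over other groups. How far does the method reach, and can another method reach further?

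Both $\operatorname{dist}_H(\mathbf a)^2$ and $\|\mathbf a-g\mathbf b\|^2$ are quadratic forms, so we study the following problem. Fix a finite family $\mathcal M$ of real symmetric matrices of operator norm at most 1. A *turnstile* stream of increments and decrements defines $\mathbf a$. After its last pass, the algorithm receives $M\in\mathcal M$ and must return $\mathbf a^TM\mathbf a\pm\epsilon\|\mathbf a\|^2$ with probability $2/3$. Answering all queries at once costs a further factor $O(\log|\mathcal M|)$. Let $\operatorname{space}_\epsilon$ be the least number of bits used by a one-pass algorithm, and let $\operatorname{space}^*_\epsilon$ be the least product of passes and bits.

We compare these quantities with the cost of sampling. A *frame* is a matrix $U$ with $U^TU=I$, that is, a possibly redundant orthonormal basis with rows $u_1,\dots,u_N$. A *density matrix* is a real matrix $\sigma\succeq0$ of trace 1. *Measuring* $\sigma$ in $U$ returns $j$ with probability $u_j^T\sigma u_j$. This is a quantum measurement of a single copy of $\sigma$. For $\sigma=\mathbf a\mathbf a^T/\|\mathbf a\|^2$, it is an $\ell_2$ sample from $U\mathbf a$.

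Let $\operatorname{samp}_\epsilon$ be the least number of non-adaptive measurements from which $\operatorname{tr}(M\sigma)$ can be estimated to within $\epsilon$ with probability $2/3$, for every $\sigma$ and every $M\in\mathcal M$ revealed afterwards. Define $\operatorname{samp}^*_\epsilon$ in the same way, but let each frame depend on earlier outcomes. Finally, let $\beta_\epsilon$ be the infimum of those $\beta\ge1$ for which a single frame $U$ satisfies the following condition:

$$\text{for each }M\in\mathcal M\text{ there is a diagonal }D\text{ with }\|D\|\le\beta\text{ and }\|M-U^TDU\|\le\epsilon .$$

### 1.1 Our Results and Related Work

Our first result characterizes the families that can be handled in one pass. For an absolute constant $C$,

$$\beta_{C\epsilon}=O\big(\operatorname{space}_\epsilon\log^2(1/\epsilon)\big)\qquad\text{and}\qquad\operatorname{space}_{C\epsilon}=\tilde O(\beta_\epsilon^2/\epsilon^2),$$

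and similar bounds hold for $\operatorname{samp}_\epsilon$. Thus a family has a small-space algorithm exactly when it can be approximately diagonalized in one frame with small diagonal entries. Any such algorithm can be replaced, at polynomial cost, by a change of frame followed by $\ell_2$ sampling. Our second result is a polynomial equivalence between $\operatorname{space}^*$ and $\operatorname{samp}^*$. It also loses a constant factor in $\epsilon$ and factors $\operatorname{poly}(1/\epsilon,\log(n|\mathcal M|))$.

We then return to groups. Let $d$ be the largest dimension of an irreducible $G$-invariant subspace of $\mathbb R^n$. For constant $\epsilon\le1/10$, estimating $\operatorname{SD}_G^2$ to within $\epsilon(\|\mathbf a\|^2+\|\mathbf b\|^2)$ takes $\sqrt d$ bits, up to factors $\operatorname{poly}(\log n,\log|G|)$. One pass suffices, and the lower bound holds for the product of passes and space. Cyclic shifts combined with reflections therefore take polylogarithmic space. The maps $i\mapsto ui+v$ modulo a prime $n$ take $\tilde\Theta(\sqrt n)$ bits, as do joint shifts in time and frequency.

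For signals indexed by $G$, we show that the distances $\operatorname{dist}_H^2$ can be estimated in one pass and small space exactly when few strong Fourier samples suffice. The cost is $\tilde\Theta(|G|^{1/4})$ for the real Pauli groups and at least $|G|^{1/8-o(1)}$ for the symmetric groups. By contrast, the hidden subgroup problem for the Pauli groups has an efficient quantum algorithm [18].

The closest earlier characterization that we know is that of Andoni, Krauthgamer and Razenshteyn [5], who relate sketching a single norm to embedding it. For unrestricted quadratic forms, summaries of about $\sqrt n$ bits are sufficient [13, 24] and necessary [10]. Those results do not determine the cost of a given family. Single-copy estimation has been studied in its own right [7, 17], as have the limits of strong Fourier sampling [22]. The parameter $\beta_\epsilon$ is an approximate version of the scale needed for a commuting dilation [15]. Later work on cyclic shifts [3, 11] concerns exact or multiplicative estimates of Hamming distance, and is not comparable with our additive guarantee.

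Our proof first reduces a streaming algorithm to functions of a few linear forms. One-pass reductions to linear sketches appear in [16, 20, 21], and a reduction from integer to real sketches appears in [14]. We prove the version we need directly. It uses many players, as in [16], and its conclusion resembles the nonnegative juntas of [12]. The central step is then to choose a noise distribution under which the linear forms assemble into a frame. This normalization is in the spirit of Forster [9].

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. The notation $\tilde O(f)$ hides factors polynomial in $\log(fn|\mathcal M|)$. The letter $C$ denotes sufficiently large absolute constants.

*Precision.* We assume that $n$ is large and $1/\operatorname{poly}(n)\le\epsilon\le1/2$. Streams have at most $n^c$ integer updates, each of magnitude at most $n^c$. The constant $c$ is sufficiently large in terms of the polynomial bounding $1/\epsilon$. Space is the number of bits kept between updates. Algorithms may freely read a finite random string and tables that depend on the problem, and their time is unrestricted. Real sketch coefficients are rounded to polynomially fine precision, which changes our estimates by a negligible multiple of $\|\mathbf a\|^2$.

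## 2 Frame Preliminaries

In this section we recall how a stream algorithm simulates a measurement. We then give a condition on frames under which few measurements suffice.

### 2.1 Frames and Sketches

**Proposition 1.** *In one pass over a stream defining $\mathbf a\ne0$, we can do the following.*

1. *Estimate $\|\mathbf a\|^2$ to within a factor $1\pm\epsilon$, with probability $0.99$, using $O(\epsilon^{-2}\log n)$ bits* [2].
2. *For a frame $U$ with $N$ rows, draw an $\ell_2$ sample from $U\mathbf a$, with error $\delta$ in total variation, using $\operatorname{polylog}(nN/\delta)$ bits* [19].

For the second part, as in [8], we feed each update to the sampler after multiplying it by $U$.

The number of rows is never an obstacle. Suppose we need a frame together with $q$ diagonal matrices $D^{(1)},\dots,D^{(q)}$. Apply Carathéodory's theorem for cones to the tuples

$$\big(u_ju_j^T,\ D^{(1)}_{jj}u_ju_j^T,\ \dots,\ D^{(q)}_{jj}u_ju_j^T\big).$$

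It lets us keep at most $(q+1)n^2$ rescaled rows while preserving $U^TU$ and every $U^TD^{(i)}U$. The retained diagonal entries do not change.

### 2.2 Witness Frames

For symmetric $Y$, let

$$\|Y\|_U=\sum_j|u_j^TYu_j|=\max\{\operatorname{tr}(U^TDUY):D\text{ diagonal},\ \|D\|\le1\}.$$

Then $\|\sigma-\sigma_0\|_U$ is twice the total variation distance between the outcomes of measuring $\sigma$ and $\sigma_0$. For $\beta\ge1$, call $U$ a *$(\beta,\epsilon)$-witness at* the density matrix $\sigma_0$ if

$$|\operatorname{tr}M(\sigma-\sigma_0)|\le\epsilon+\beta\|\sigma-\sigma_0\|_U\quad\text{for all }M\in\mathcal M\text{ and all density matrices }\sigma. \tag{1}$$

**Lemma 1.**

1. *If one frame is a $(\beta,\epsilon)$-witness at every $\sigma_0$, then $\beta_\epsilon\le3\beta$.*
2. *We have $\operatorname{samp}_{2\epsilon}=O(\beta_\epsilon^2/\epsilon^2)$ and $\operatorname{space}_{3\epsilon}=\tilde O(\beta_\epsilon^2/\epsilon^2)$.*
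3. *If every $\sigma_0$ has a $(\beta,\epsilon)$-witness, then $\operatorname{samp}^*_{4\epsilon}$ and $\operatorname{space}^*_{5\epsilon}$ are at most $\operatorname{poly}(\beta,1/\epsilon,\log(n|\mathcal M|))$.*
4. *A scheme with $t$ measurements and error $\epsilon$ gives a $(3t,2\epsilon)$-witness at every $\sigma_0$. If the scheme is non-adaptive, the witness does not depend on $\sigma_0$.*

*Proof.* (1) Fix $M$. By the minimax theorem, there is one diagonal $D$ with $\|D\|\le\beta$ such that $\operatorname{tr}\big((M-U^TDU)(\sigma-\sigma_0)\big)\le\epsilon$ for all $\sigma,\sigma_0$. So the spectrum of $M-U^TDU$ lies in an interval $[\lambda,\lambda+\epsilon]$ with $|\lambda|\le1+\beta$. Replace $D$ by $D+\lambda I$.

(2) If $j$ is the outcome of measuring $\sigma$, then $D_{jj}$ has mean $\operatorname{tr}(U^TDU\sigma)=\operatorname{tr}(M\sigma)\pm\epsilon$. Average $O(\beta_\epsilon^2/\epsilon^2)$ such values. In a stream, obtain the outcomes as in Sect. 2.1, clip the average to $[-1,1]$, and multiply by an estimate of $\|\mathbf a\|^2$.

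(3) We use online learning of quantum states [1]. Round $i$ starts with a hypothesis $\sigma_i$ and a witness $U$ at $\sigma_i$. For each $M$ and each sign, the minimax theorem gives a diagonal $D$ with $\|D\|\le\beta$ and

$$\pm\operatorname{tr}M(\sigma-\sigma_i)\le\epsilon+\operatorname{tr}\big(U^TDU(\sigma-\sigma_i)\big)\quad\text{for all }\sigma .$$

Using $\tilde O(\beta^2/\epsilon^2)$ measurements of the unknown $\sigma$, estimate all $2|\mathcal M|$ traces on the right to within $\epsilon$, with high probability. If no estimate exceeds $2\epsilon$, then $\sigma_i$ answers every query to within $4\epsilon$, and we stop. Otherwise we have found $N_i=U^TDU/\beta$ with $\|N_i\|\le1$ and $\operatorname{tr}N_i(\sigma-\sigma_i)\ge\epsilon/\beta$.

Take $\sigma_i\propto\exp(\lambda\sum_{j<i}N_j)$ with $\lambda=\epsilon/(2\beta)$. The matrix multiplicative weights bound [6] states that

$$\sum_{i\le r}\operatorname{tr}N_i(\sigma-\sigma_i)\le\lambda r+\frac{\ln n}{\lambda}.$$

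Hence there are at most $4\beta^2\epsilon^{-2}\ln n$ updates. A stream algorithm spends one pass on each round and remembers the outcomes.

(4) Stack all frames that the scheme can use. Scale each by $\sqrt{w/t}$, where $w$ is its expected number of uses on $\sigma_0$. The result is a frame $U$. Couple the runs on $\sigma$ and $\sigma_0$ until their outcomes first differ. This shows that their total variation distance is at most $(t/2)\|\sigma-\sigma_0\|_U$. If $|\operatorname{tr}M(\sigma-\sigma_0)|>2\epsilon$, that distance is at least $1/3$. Since $|\operatorname{tr}M(\sigma-\sigma_0)|\le2$, the claim follows. ∎

## 3 Quadratic Forms

We now extract witness frames from an arbitrary stream algorithm.

### 3.1 From Streams to Few Linear Forms

We need to control the derivatives of a smoothed function relative to its value. Below, $Z$ is a standard Gaussian vector.

**Lemma 2.** *Let $f$ be measurable with values in $[0,1]$, let $0<\zeta\le1/4$, and put $H(u)=\zeta+\mathbb Ef(u+sZ)$. Let $\Lambda=C\sqrt{\ln(1/\zeta)}/s$. Then $|\partial_v^jH|\le\Lambda^jH$ for every unit vector $v$ and $j\in\{1,3\}$. In particular, $\ln H$ is $\Lambda$-Lipschitz.*

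*Proof.* We have $\partial_v^jH(u)=s^{-j}\,\mathbb E[f(u+sZ)\,\mathrm{He}_j(v^TZ)]$, where $\mathrm{He}_1(x)=x$ and $\mathrm{He}_3(x)=x^3-3x$. Let $t=\Lambda s/2$. The part of the expectation with $|v^TZ|\le t$ has magnitude at most $(2t)^j\,\mathbb Ef(u+sZ)$. The rest has magnitude at most $\zeta$, by the Gaussian tail bound. ∎

The streams in the next lemma consist of blocks. The *transcript* $\pi$ of a run is the algorithm's random string together with its state after every block in every pass.

**Lemma 3.** *Fix $\eta=1/\operatorname{poly}(n)$ and a $p$-pass algorithm using $S$ bits, where $1\le pS\le n^2$. There are a scale $\kappa>0$ and, for each $\mathbf a\in\mathbb R^n$, a random stream defining a signal $\tilde{\mathbf a}/\kappa$. There are also bounded measurable functions $F_\pi:\mathbb R^n\to[0,\infty)$, each depending on at most $k=O(pS)$ linear forms. They have the following properties whenever $\mathbf a\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le6$.*

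1. *With probability at least $1-\eta$, the stream obeys the polynomial bounds and $\|\tilde{\mathbf a}-\mathbf a\|\le\eta$.*
2. *The law $\mathcal P_\Sigma$ of the transcript satisfies $\sum_\pi|\mathcal P_\Sigma(\pi)-\mathbb EF_\pi(\mathbf a)|\le\eta$.*
3. *If $p=1$, the transcripts split into classes. Within each class, the functions $F_\pi$ use the same linear forms and sum to a constant.*

*Proof.* Put $s=\eta/(3\sqrt n)$, $\zeta=2^{-pS-2}$ and $R=Cn^3/\eta$. Let $\Lambda=O(n/s)$ be as in Lemma 2. Choose a polynomially large $T$ with $\Lambda^3R^3n^{3/2}/\sqrt T\le\eta/C$, and put $\gamma=R/\sqrt T$ and $\kappa=s/(T+1)$.

*The stream.* Let $X_1,\dots,X_T$ be independent standard Gaussian vectors, each conditioned on $\|X_t\|\le2\sqrt n$. This event has probability at least $3/4$. The $T+1$ blocks add the vectors

$$\gamma X_1,\quad\dots,\quad\gamma X_T,\quad\mathbf a+sZ-\gamma\sum_tX_t ,$$

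each divided by $\kappa$ and rounded to integers. Then $\|\tilde{\mathbf a}-\mathbf a\|\le s\|Z\|+s\sqrt n$, and part 1 follows from Gaussian tail bounds. On oversized updates we let the algorithm behave arbitrarily.

*Rectangles.* Fix the random string. At the end we multiply each $F_\pi$ by the probability of that string. A transcript constrains each block separately. It therefore occurs exactly when each $X_t$ lies in some set $A_t$ and the last vector lies in some set $A$. Put

$$w_\pi=\prod_t\Pr[X_t\in A_t],\qquad h(u)=\Pr[u+sZ\in A].$$

For a fixed $\mathbf a$, the probability of $\pi$ is

$$P_{\mathbf a}(\pi)=w_\pi\,\mathbb E\,h\Big(\mathbf a-\gamma\sum_tX_t'\Big),$$

where the $X'_t$ are independent and $X'_t$ has the law of $X_t$ conditioned on $A_t$.

Once we fix the $p$ states that follow the last block, $X_1,\dots,X_T$ determine all other states. Hence $\sum_\pi w_\pi\le2^{pS}$.

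Call $\pi$ *good* if $w_\pi\ge2^{-2pS(T+1)}$. There are at most $2^{pS(T+1)}$ transcripts. So for every $\mathbf a$, those that are not good have total probability at most $2^{-T}$. For them we set $F_\pi=0$.

*Few directions have small variance.* Fix a good $\pi$. Let $\Gamma_t$ be the covariance of $X'_t$, and let $\Gamma$ be the average of the $\Gamma_t$. The relative entropy of $X'_t$ with respect to $\mathcal N(0,I)$ is at most $1-\ln\Pr[X_t\in A_t]$. It is at least $\frac12\operatorname{tr}(\Gamma_t-I-\ln\Gamma_t)$, because Gaussians maximize entropy for a given covariance. By convexity,

$$\tfrac12\operatorname{tr}(\Gamma-I-\ln\Gamma)\le1+\frac{\ln(1/w_\pi)}T\le1+3pS .$$

Thus $\Gamma$ has $O(pS)$ eigenvalues below $1/2$. Let $\Pi$ be the projection onto their eigenvectors.

*Gaussian replacement.* We use Lindeberg's method with relative error. Put $H=h+\zeta$. The vector $x=\gamma(X'_t-\mathbb EX_t')$ has norm at most $b=4\gamma\sqrt n$, and $\Lambda b\le1$. Let $x'$ be a centered Gaussian with the same covariance. The Taylor expansions of $\mathbb EH(u-x)$ and $\mathbb EH(u-x')$ agree to second order. By Lemma 2, for every $u$ these expectations differ by at most

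$$\Lambda^3H(u)\,\mathbb E\big[\|x\|^3e^{\Lambda\|x\|}+\|x'\|^3e^{\Lambda\|x'\|}\big]=O(\Lambda^3b^3)H(u).$$

Also $\mathbb EH(u-x)\ge H(u)/e$. So replacing one summand by a Gaussian with the same mean and covariance changes the expectation of $H$ by a factor $1\pm O(\Lambda^3b^3)$. Replacing all $T$ summands changes it by a factor $1\pm O(\eta/C)$. Their sum becomes a Gaussian vector $\xi$ with covariance $R^2\Gamma$.

Since $R^2\Gamma\succeq(R^2/2)(I-\Pi)$, the vector $\xi$ contains an independent spherical Gaussian of scale $R/\sqrt2$ on $\ker\Pi$. Apply Lemma 2 along $\ker\Pi$ at that scale. For $\|\mathbf a\|\le n^2$ it gives

$$\mathbb EH(\mathbf a-\xi)=(1\pm O(\eta/C))\,\mathbb EH(\Pi\mathbf a-\xi).$$

Define $F_\pi(\mathbf a)=w_\pi\,\mathbb Eh(\Pi\mathbf a-\xi)$.

*Summing the errors.* For good $\pi$ and $\|\mathbf a\|\le n^2$, we have shown that

$$|P_{\mathbf a}(\pi)-F_\pi(\mathbf a)|\le O(\eta/C)\,\big(P_{\mathbf a}(\pi)+\zeta w_\pi\big).$$

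These errors sum to $O(\eta/C)$, because $\zeta\sum_\pi w_\pi\le1$. For larger $\mathbf a$ the total error is at most $1+2^{pS}$, and such $\mathbf a$ have probability $e^{-\Omega(n^4)}$. This proves part 2.

If $p=1$, group the transcripts that differ only in the final state. They share $w_\pi$, $\Pi$ and $\xi$, and their functions $h$ sum to 1. This proves part 3. ∎

### 3.2 Comparing Gaussian Signals

Keep the setting of Lemma 3, and fix $\Sigma$ with $\operatorname{tr}\Sigma\le3$. On the range of $\Sigma$, the function $F_\pi$ depends only on $W_\pi\mathbf a$, where $W_\pi$ has at most $k$ linearly independent rows lying in that range. Put

$$V_\pi=(W_\pi\Sigma W_\pi^T)^{-1/2}W_\pi,\qquad y=V_\pi\mathbf a .$$

Then $y$ is standard Gaussian when $\mathbf a\sim\mathcal N(0,\Sigma)$. Let $\mu_\Sigma$ be the measure on pairs $(\pi,\mathbf a)$ that has density $F_\pi(\mathbf a)$ with respect to $\mathcal N(0,\Sigma)$. Its total mass is at most $1+\eta\le2$.

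In the next lemma, $Y$ and $Y'$ are symmetric matrices supported on the range of $\Sigma$. We assume that $\Sigma+Y$ and $\Sigma+Y'$ are positive semidefinite with trace at most 3, and we write $K=V_\pi YV_\pi^T$.

**Lemma 4.**

1. *For $t\ge0$, we have $\mu_\Sigma(\|y\|^2>2k+4t)\le2e^{-t}$.*
2. *We have*
$$\operatorname{TV}(\mathcal P_\Sigma,\mathcal P_{\Sigma+Y})\le2\eta+\int\min\big\{1,\ 4\|K\|_F^2+|\operatorname{tr}K|+|y^TKy|+\|Ky\|^2\big\}\,d\mu_\Sigma .$$
3. *If $p=1$ and $Y,Y'\succeq0$, then*
$$\operatorname{TV}(\mathcal P_{\Sigma+Y},\mathcal P_{\Sigma+Y'})\le2\eta+\int\|V_\pi(Y-Y')V_\pi^T\|_F\,d\mu_\Sigma .$$

*Proof.* (1) In dimension $r\le k$, the density of $\mathcal N(0,2I)$ relative to $\mathcal N(0,I)$ is $2^{-r/2}e^{\|y\|^2/4}$. Lemma 3 applied to $2\Sigma$ therefore gives $\int e^{\|y\|^2/4}d\mu_\Sigma\le2^{k/2+1}$. Apply Markov's inequality.

(2) Let $m_\Sigma(\pi)$ be the expectation of $F_\pi$ under $\mathcal N(0,\Sigma)$. The distance is at most $2\eta+\sum_\pi(m_\Sigma(\pi)-m_{\Sigma+Y}(\pi))_+$. If $\|K\|>1/2$, the integrand equals 1, which covers the term for $\pi$. Otherwise, let $\varrho(y)$ be the density of $\mathcal N(0,I+K)$ relative to $\mathcal N(0,I)$. The term for $\pi$ is at most the integral of $(1-\varrho)_+$ over the pairs $(\pi,\mathbf a)$. Moreover,

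$$1-\varrho\le-\ln\varrho=\tfrac12\ln\det(I+K)-\tfrac12y^TKy+\tfrac12y^TK(I+K)^{-1}Ky\le|\operatorname{tr}K|+|y^TKy|+\|Ky\|^2 .$$

(3) Let $K'=V_\pi Y'V_\pi^T$. Every covariance on the segment from $I+K$ to $I+K'$ is at least $I$. The Fisher information along this segment is thus at most $\frac12\|K-K'\|_F^2$. Integrating its square root bounds the $L_1$ distance between the two Gaussian densities by $\|K-K'\|_F$. A class whose functions sum to $w$ therefore contributes at most $w\|K-K'\|_F$, and its $\mu_\Sigma$-mass is $w$. ∎

### 3.3 Extracting a Frame: One-Pass Case

The matrix $V_\pi^TV_\pi$ describes how well a transcript sees each direction through the noise. A frame must treat all directions equally, whereas an algorithm may see some far better than others. We correct this by putting the noise where the algorithm is most sensitive. Changing the noise also changes the sensitivity, so we look for a fixed point. The following lemma holds for any number of passes.

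**Lemma 5.** *Let $\sigma_0$ be zero or a density matrix. There are a matrix $\tau\succeq I/n$ of trace 2 and a frame $U$ such that, with $\Sigma=\sigma_0+\tau$, every symmetric $Y$ satisfies*

$$\int\|V_\pi YV_\pi^T\|_F\,d\mu_\Sigma=O(k)\,\|Y\|_U .$$

*Proof.* On the compact convex set $\mathcal T=\{\tau\succeq I/n:\operatorname{tr}\tau=2\}$, define

$$Q(\tau)=\sum_\pi m_\Sigma(\pi)V_\pi^TV_\pi,\qquad\text{where }\Sigma=\sigma_0+\tau .$$

The sum is finite, each $F_\pi$ is bounded, and $\Sigma\succeq I/n$. Hence $Q$ is continuous. Since $\operatorname{tr}(V_\pi\Sigma V_\pi^T)\le k$, we have $\operatorname{tr}(Q(\tau)\tau)\le2k$.

Map each $\tau$ to the point of $\mathcal T$ nearest to $\tau+Q(\tau)$ in Frobenius norm. By Brouwer's theorem, this map has a fixed point $\tau$. At that point,

$$\operatorname{tr}(Q(\tau)\tau')\le\operatorname{tr}(Q(\tau)\tau)\le2k\quad\text{for all }\tau'\in\mathcal T .$$

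Taking $\tau'=I/n+vv^T$ for unit vectors $v$ gives $Q(\tau)\preceq2kI$.

Let $z$ have one independent coordinate for each row of $V_\pi$, taking the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. For every pair $(\pi,z)$, give $U$ the row

$$\sqrt{m_\Sigma(\pi)\Pr[z]/(2k)}\;V_\pi^Tz .$$

The outer products of these rows sum to $Q(\tau)/(2k)\preceq I$. Appending the rows of $(I-Q(\tau)/(2k))^{1/2}$ makes $U$ a frame.

It remains to see that a random measurement detects the Frobenius norm, as in Sen [25]. The first four moments of $z$ are those of a standard Gaussian, so $\mathbb E(z^TKz)^2=(\operatorname{tr}K)^2+2\|K\|_F^2$. For polynomials of degree two in independent copies of a fixed finite random variable, the $L_1$ and $L_2$ norms agree up to a constant [23, Ch. 10]. Therefore

$$\|Y\|_U\ge\frac1{2k}\sum_\pi m_\Sigma(\pi)\,\mathbb E|z^TKz|=\Omega(1/k)\sum_\pi m_\Sigma(\pi)\|K\|_F .\qquad∎$$

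Now take an algorithm with error $\epsilon$. Run $O(\log(1/\epsilon))$ copies and return the median, so that each query fails with probability at most $\epsilon^2$. If this makes $pS>n^2$, use instead the one-pass algorithm that stores the signal. Apply Lemma 3 with $\eta=\epsilon^2/n$.

For a query $M$, multiply the answer by $\kappa^2$ and clip it to $[-\ell,\ell]$, where $\ell=C\log(1/\epsilon)$. This defines a function $f_M(\pi)$. Let $\mathbf a\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le3$. We bound $\mathbb E|f_M(\pi)-\mathbf a^TM\mathbf a|$ by three contributions.

- Clipping $\mathbf a^TM\mathbf a$ contributes at most $\mathbb E(\|\mathbf a\|^2-\ell)_+\le\epsilon$.
- Successful runs satisfying Lemma 3(1) contribute at most $3\epsilon+O(\eta)$.
- All other runs contribute at most $2\ell(\epsilon^2+\eta)$.

The total is $O(\epsilon)$, and $\mathbb E\,\mathbf a^TM\mathbf a=\operatorname{tr}(M\Sigma)$. So any two covariances of trace at most 3 satisfy

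$$|\operatorname{tr}M(\Sigma-\Sigma')|\le O(\epsilon)+2\ell\operatorname{TV}(\mathcal P_\Sigma,\mathcal P_{\Sigma'}). \tag{2}$$

Suppose that $p=1$. Take $\tau$ and $U$ from Lemma 5 with $\sigma_0=0$. For density matrices $\sigma$ and $\sigma'$, apply (2) to $\tau+\sigma$ and $\tau+\sigma'$. Then Lemma 4(3) and Lemma 5 give

$$|\operatorname{tr}M(\sigma-\sigma')|\le O(\epsilon)+O(\ell k)\,\|\sigma-\sigma'\|_U .$$

Thus $U$ is a witness at every density matrix. For an optimal algorithm, $\ell k=O(\operatorname{space}_\epsilon\log^2(1/\epsilon))$. Parts 1, 2 and 4 of Lemma 1 now give our first theorem.

**Theorem 1.** *There is an absolute constant $C$ such that every finite family of symmetric matrices of norm at most 1 satisfies*

$$\beta_{C\epsilon}=O\big(\operatorname{space}_\epsilon\log^2(1/\epsilon)\big),\qquad\operatorname{space}_{C\epsilon}=\tilde O(\beta_\epsilon^2/\epsilon^2),$$

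$$\beta_{C\epsilon}=O(\operatorname{samp}_\epsilon),\qquad\operatorname{samp}_{C\epsilon}=O(\beta_\epsilon^2/\epsilon^2).$$

*In particular, a one-pass algorithm with $S$ bits and error $\epsilon$ can be replaced by one with error $O(\epsilon)$ that keeps only a norm estimate and $O(S^2\epsilon^{-2}\log^4(1/\epsilon))$ independent $\ell_2$ samples in a fixed frame.*

### 3.4 Extracting a Frame: Multi-Pass Case

With several passes, the linear forms can depend on the signal. We therefore build a separate witness at each density matrix $\sigma_0$. Take $\tau$ and $U$ from Lemma 5 for this $\sigma_0$. Given $\sigma$, put $\Sigma=\sigma_0+\tau$ and $Y=\sigma-\sigma_0$.

The integrand in Lemma 4(2) is at most $(4+\sqrt k+2\|y\|^2)\|K\|_F$. This holds term by term when $\|K\|_F\le1$, and is immediate otherwise. By Lemma 4(1), we have $\|y\|^2=O(k+\log n)$ outside a set of mass $2\eta$. Hence

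$$\operatorname{TV}(\mathcal P_{\sigma_0+\tau},\mathcal P_{\sigma+\tau})\le4\eta+O\big(k(k+\log n)\big)\,\|\sigma-\sigma_0\|_U .$$

By (2), $U$ is an $(\tilde O((pS)^2),O(\epsilon))$-witness at $\sigma_0$. Lemma 1(3) turns these witnesses into an adaptive sampling scheme. In the other direction, Lemma 1(4) turns a sampling scheme into witnesses, and Lemma 1(3) turns them into a stream algorithm.

**Theorem 2.** *There is an absolute constant $C$ such that every finite family of symmetric matrices of norm at most 1 satisfies*

$$\operatorname{samp}^*_{C\epsilon}\le\big(\operatorname{space}^*_\epsilon\,\epsilon^{-1}\log(n|\mathcal M|)\big)^{C}\qquad\text{and}\qquad\operatorname{space}^*_{C\epsilon}\le\big(\operatorname{samp}^*_\epsilon\,\epsilon^{-1}\log(n|\mathcal M|)\big)^{C}.$$

## 4 Hidden Shifts and Hidden Subgroups

For shifts by a group, we can remove the polynomial gap in these theorems. Write $\mathbb R^n=\bigoplus_jL_j$ as an orthogonal sum of irreducible $G$-invariant subspaces, and let $d=\max_j\dim L_j$.

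### 4.1 Sketching Block-Diagonal Forms

We begin with one block. The following estimator is a Gaussian version of the one used by Gosset and Smolin [13].

**Lemma 6.** *There is a linear sketch of $y\in\mathbb R^d$ with $\sqrt d\operatorname{poly}(1/\alpha)$ counters that, for any fixed $M$ with $\|M\|\le1$, gives $y^TMy\pm\alpha\|y\|^2$ with probability $1-\alpha$. The sketch does not depend on $M$.*

*Proof.* Store $W_1y$ and $W_2y$, where $W_1$ and $W_2$ are independent $r\times d$ matrices with independent $\mathcal N(0,1/r)$ entries. The vector $y_i=W_i^TW_iy$ has mean $y$ and covariance $(\|y\|^2I+yy^T)/r$. So $y_1^TMy_2$ is unbiased and has variance at most $(4/r+4d/r^2)\|y\|^4$. Take $r=C(\alpha^{-2}+\sqrt d/\alpha)$ and use the median of $O(\log(1/\alpha))$ copies. ∎

Now let $M=\bigoplus_jM_j$ be any block-diagonal matrix of norm at most 1. We sample a block by random scaling, as in [4, 19], and carry its sketch along with it. View the components $a_j$ of the signal as vectors in $\mathbb R^d$. For the analysis, assume $\|\mathbf a\|=1$, and put $w_j=\|a_j\|^2$ and $\alpha=\epsilon/C$.

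Draw independent exponential variables $e_j$ of mean 1. Let $z_j=a_j/\sqrt{e_j}$, and let $J$ maximize $\|z_J\|$. The variables $e_j/w_j$ are exponential with rates $w_j$. Hence $\Pr[J=j]=w_j$, and

$$\mathbb E\,\frac{z_J^TM_Jz_J}{\|z_J\|^2}=\mathbf a^TM\mathbf a . \tag{3}$$

With probability $1-O(\alpha)$, the following three statements hold.

- We have $\|z_J\|^2\ge1/\ln(1/\alpha)$, because its reciprocal is exponential with mean 1.
- We have $\|z_J\|^2\ge(1+\alpha)\|z_j\|^2$ for all $j\ne J$. This event has probability $\sum_jw_j/(w_j+(1+\alpha)(1-w_j))\ge1/(1+\alpha)$.
- Every $e_j$ is at least $\alpha/n$, and $\sum_j\|z_j\|^2\le(1+\ln(n/\alpha))/\alpha$. This follows from a union bound and Markov's inequality.

Fix such values $e_j$. A *table* hashes the blocks at random into $q$ buckets and adds the vectors $z_j$ in each bucket with random signs. The bucket of $j$ differs from $\pm z_j$ by a vector of expected squared norm at most $\sum_i\|z_i\|^2/q$. For a suitable $q=\operatorname{poly}(\log n,1/\alpha)$, that vector has norm at most $\alpha^2\|z_J\|$ with probability $1-\alpha$.

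Keep $O(\log n)$ independent tables, and store each bucket only through Lemma 6 with accuracy $\alpha^2$. Using the identity as the query and taking medians over tables, we obtain every $\|z_j\|^2$ to within $O(\alpha^2)\|z_J\|^2$. This identifies $J$. The bucket of $J$ in the first table then gives the ratio in (3) to within $O(\alpha^2)$, with probability $1-O(\alpha)$.

After clipping to $[-1,1]$, the result has mean $\mathbf a^TM\mathbf a\pm O(\alpha)$. We average $O(\alpha^{-2})$ independent trials and multiply by an estimate of $\|\mathbf a\|^2$. This proves the following.

**Proposition 2.** *Fix an orthogonal decomposition into blocks of dimension at most $d$. A linear sketch of $\sqrt d\operatorname{poly}(\log n,1/\epsilon)$ bits gives $\mathbf a^TM\mathbf a\pm\epsilon\|\mathbf a\|^2$, with probability $2/3$, for any block-diagonal $M$ of norm at most 1 revealed after the stream.*

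### 4.2 Shift Distance

For the lower bound, we show that a few linear forms cannot see a perturbation that is spread over many directions. We apply Lemma 3 with $\eta=1/n$.

**Lemma 7.** *Let $L$ be a subspace of dimension $r$, and let $\Delta\le n$. Let $B$ be a random symmetric matrix on $L$ with $\|B\|\le1$ and*

$$\mathbb E(x^TBx')^2\le\|x\|^2\|x'\|^2/\Delta\quad\text{for all }x,x'\in L .$$

*If $pS\le\sqrt\Delta/C$, then $\operatorname{TV}(\mathcal P_{I_L/r},\mathcal P_{(I_L+B)/r})\le1/10$ for some value of $B$.*

*Proof.* Use Lemma 4 with $\Sigma=I_L/r$ and $Y=B/r$. The matrix $V_\pi/\sqrt r$ has orthonormal rows, so $K$ satisfies the same second-moment bound as $B$. The measure $\mu_\Sigma$ does not depend on $B$. Averaged over $B$, the integrand in Lemma 4(2) is at most

$$\frac{4k^2}\Delta+\frac k{\sqrt\Delta}+\frac{\|y\|^2}{\sqrt\Delta}+\frac{k\|y\|^2}\Delta .$$

Lemma 4(1) gives $\int\|y\|^2d\mu_\Sigma=O(k)$. The average distance is therefore at most $2\eta+O(k/\sqrt\Delta)$. ∎

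Let $L_1$ be irreducible of dimension $d$. We may assume that $d$ is large. For $v\in L_1$ and uniform $g\in G$, the matrix $\mathbb E[gvv^Tg^T]$ is symmetric and commutes with $G$. Its eigenspaces are invariant, so on $L_1$ it equals $\|v\|^2I/d$. Hence

$$\mathbb E(u^Tgv)^2=\|u\|^2\|v\|^2/d\quad\text{for all }u,v\in L_1 . \tag{4}$$

Treat the pair $(\mathbf a,\mathbf b)$ as one signal. On $L=L_1\oplus L_1$, let

$$B_g=\begin{pmatrix}0&g\\g^T&0\end{pmatrix}.$$

By (4), the root mean square of $x^TB_gx'$ is at most

$$\frac{\|x_1\|\|x_2'\|+\|x_2\|\|x_1'\|}{\sqrt d}\le\frac{\|x\|\|x'\|}{\sqrt d}.$$

So Lemma 7 applies with $\Delta=d$.

Under either of the two covariances, $\|\mathbf a\|^2+\|\mathbf b\|^2=1\pm0.01$ with probability $0.99$. Under $(I_L+B_g)/(2d)$, we have $\mathbf a=g\mathbf b$. Under $I_L/(2d)$, the two signals are independent, and $\Pr[|\mathbf a^Tg\mathbf b|>0.01]=e^{-\Omega(d)}$. Thus $\|\mathbf a-g\mathbf b\|^2\ge0.97$ with probability $0.98$. If $d\ge C\log(2|G|)$, this holds for all $g$ at once.

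By Lemma 3(1), the streamed signals have essentially the same distances. An algorithm with error $1/10$ would therefore separate the two transcript laws by more than $1/4$, for every $g$. Lemma 7 then forces $pS=\Omega(\sqrt d)$.

For the upper bound, the form $\frac12\|\mathbf a-g\mathbf b\|^2$ has norm 1 and is block-diagonal with respect to the spaces $L_j\oplus L_j$. So Proposition 2 applies.

**Theorem 3.** *Let $G$ be any finite group of orthogonal $n\times n$ matrices, and let $d$ be the largest dimension of an irreducible invariant subspace. Consider estimates with error $\epsilon(\|\mathbf a\|^2+\|\mathbf b\|^2)$ and success probability $2/3$.*

1. *A one-pass linear sketch of $\sqrt d\operatorname{poly}(\log n,1/\epsilon)$ bits estimates $\|\mathbf a-g\mathbf b\|^2$ for any $g$ revealed afterwards. With a further factor $O(\log(2|G|))$, it estimates $\operatorname{SD}_G(\mathbf a,\mathbf b)^2$.*
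2. *For $\epsilon\le1/10$, every $p$-pass, $S$-bit turnstile algorithm for the first task has $pS=\Omega(\sqrt d)$. If $d\ge C\log(2|G|)$, the same holds for estimating $\operatorname{SD}_G^2$.*

Abelian and dihedral groups have $d\le2$. The affine group modulo a prime $n$ is 2-transitive, so it has $d=n-1$. The group generated by a cyclic shift and a modulation has order $n^3$ and acts irreducibly on $\mathbb C^n$, so it has $d\ge n$. These facts give the examples in Sect. 1.1.

### 4.3 Distance to Invariance under a Subgroup

Let $G$ act by translation on signals indexed by $G$, so that $n=|G|$. The matrix of $\operatorname{dist}_H^2$ is $I-|H|^{-1}\sum_{h\in H}h$, which is a block-diagonal projection. There are at most $n^{\log_2n}$ subgroups. Hence $O(\log^2n)$ repetitions of Proposition 2 estimate all these distances at once.

A *strong Fourier sample* is a measurement in a direct sum of frames for the spaces $L_j$, where isomorphic spaces receive the same frame [22]. The frame $U$ in Theorem 1 can be put in this form. Restrict $U$ to one space of each isomorphism type, and use that restriction on all its copies. Restriction does not increase $\|M-U^TDU\|$, and $M$ acts identically on isomorphic spaces. So neither $\beta$ nor the error grows.

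We give two lower bounds, both for $\epsilon\le1/10$.

*Pauli Groups.* The real Pauli group consists of the signed $m$-fold tensor products of $I$, $X$, $Z$ and $XZ$, where now $X$ is the $2\times2$ swap and $Z=\operatorname{diag}(1,-1)$. It has order $2^{2m+1}$. Its largest irreducible space has dimension $d=2^m$ and carries the defining action.

At least half of the group's elements are symmetric involutions of trace zero. Let $B$ be a uniformly random such element. By (4), Lemma 7 applies with $\Delta=d/2$. Under covariance $(I+B)/d$, the signal is fixed by $\{I,B\}$. Under covariance $I/d$, Gaussian concentration gives $\mathbf a^Tg\mathbf a\le0.01$ for all $g\ne I$ with high probability, since these elements have trace at most zero. In both cases $\|\mathbf a\|^2=1\pm0.01$ with high probability. So in the second case, $\operatorname{dist}_H(\mathbf a)^2\ge0.48$ for every nontrivial $H$. As in Sect. 4.2, it follows that $pS=\Omega(\sqrt d)=\Omega(n^{1/4})$.

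*Symmetric Groups.* The symmetric group on $2m$ or $2m+1$ points contains $S_m\wr\mathbb Z_2$. The irreducible representations of $S_m$ are real, there are $e^{O(\sqrt m)}$ of them, and their squared dimensions sum to $m!$. So one of them, $L_1$, has dimension $(m!)^{1/2-o(1)}=n^{1/4-o(1)}$.

The action of the wreath product on $L_1\oplus L_1$ is induced from an irreducible representation of $S_m\times S_m$. It therefore occurs within the translation action. Each matrix $B_g$ of Sect. 4.2 represents an involution. The squared distance from $(\mathbf a,\mathbf b)$ to its fixed space is $\frac12\|\mathbf a-g\mathbf b\|^2$. The argument of Sect. 4.2 thus gives $pS\ge n^{1/8-o(1)}$.

**Theorem 4.** *Let signals be indexed by a finite group $G$. Consider estimating $\operatorname{dist}_H(\mathbf a)^2$ to within $\epsilon\|\mathbf a\|^2$ for all subgroups $H$, with probability $2/3$.*

1. *One pass and $\sqrt d\operatorname{poly}(\log|G|,1/\epsilon)$ bits suffice.*
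2. *If one pass and $S$ bits suffice, then $\tilde O(S^2/\epsilon^2)$ non-adaptive strong Fourier samples and a norm estimate achieve error $O(\epsilon)$. Conversely, if $t$ such samples estimate these observables to within $\epsilon$ on all density matrices, then one pass and $\tilde O(t^2/\epsilon^2)$ bits achieve error $O(\epsilon)$.*
3. *For $\epsilon\le1/10$, every $p$-pass, $S$-bit algorithm has $pS=\Omega(|G|^{1/4})$ for the real Pauli groups, even if it estimates only the minimum over nontrivial $H$. For the symmetric groups, $pS\ge|G|^{1/8-o(1)}$.*

## 5 Conclusion

For additive estimates of quadratic forms, small-space turnstile algorithms have the same power as single-copy measurements, up to polynomial factors. One pass corresponds to non-adaptive measurements, and several passes correspond to adaptive ones. For hidden shifts, the cost is determined by the largest irreducible dimension.

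Three questions remain. Theorem 1 places the one-pass space between roughly $\beta$ and $\beta^2$, and we do not have a formula that is tight for every family. We also do not have a characterization for multiplicative error, where the noise added in Lemma 5 is no longer harmless. Finally, our frames come from a fixed-point argument, and it would be useful to know when they can be found and applied quickly.

## References

1. Aaronson, S., Chen, X., Hazan, E., Kale, S., Nayak, A.: Online learning of quantum states. In: NeurIPS (2018)
2. Alon, N., Matias, Y., Szegedy, M.: The space complexity of approximating the frequency moments. J. Comput. Syst. Sci. 58(1), 137–147 (1999)
3. Andoni, A., Goldberger, A., McGregor, A., Porat, E.: Homomorphic fingerprints under misalignments: Sketching edit and shift distances. In: STOC (2013)
4. Andoni, A., Krauthgamer, R., Onak, K.: Streaming algorithms via precision sampling. In: FOCS (2011)
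5. Andoni, A., Krauthgamer, R., Razenshteyn, I.: Sketching and embedding are equivalent for norms. In: STOC (2015)
6. Arora, S., Kale, S.: A combinatorial, primal-dual approach to semidefinite programs. J. ACM 63(2) (2016)
7. Chen, S., Gong, W., Ye, Q.: Optimal tradeoffs for estimating Pauli observables. In: FOCS (2024)
8. Crouch, M.S., McGregor, A.: Periodicity and cyclic shifts via linear sketches. In: APPROX-RANDOM (2011)
9. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65(4) (2002)
10. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separations for one-way quantum communication complexity, with applications to cryptography. In: STOC (2007)
11. Golan, S., Kociumaka, T., Kopelowitz, T., Porat, E., Uznański, P.: Improved circular $k$-mismatch sketches. In: APPROX-RANDOM (2020)
12. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. In: STOC (2015)
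13. Gosset, D., Smolin, J.: A compressed classical description of quantum states. In: TQC (2019)
14. Gribelyuk, E., Lin, H., Woodruff, D.P., Yu, H., Zhou, S.: Lifting linear sketches: Optimal lower bounds and adversarial robustness. In: STOC (2025)
15. Helton, J.W., Klep, I., McCullough, S., Schweighofer, M.: Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. Mem. Amer. Math. Soc. 257 (2019)
16. Hosseini, K., Lovett, S., Yaroslavtsev, G.: Optimality of linear sketching under modular updates. In: CCC (2019)
17. Huang, H.-Y., Kueng, R., Preskill, J.: Predicting many properties of a quantum system from very few measurements. Nature Physics 16 (2020)
18. Ivanyos, G., Sanselme, L., Santha, M.: An efficient quantum algorithm for the hidden subgroup problem in extraspecial groups. In: STACS (2007)
19. Jayaram, R., Woodruff, D.P.: Perfect $L_p$ sampling in a data stream. In: FOCS (2018)
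20. Jiang, C., Liu, Y., Yu, H.: Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint (2026)
21. Li, Y., Nguyen, H.L., Woodruff, D.P.: Turnstile streaming algorithms might as well be linear sketches. In: STOC (2014)
22. Moore, C., Russell, A., Schulman, L.J.: The symmetric group defies strong Fourier sampling. SIAM J. Comput. 37(6) (2008)
23. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
24. Raz, R.: Exponential separation of quantum and classical communication complexity. In: STOC (1999)
25. Sen, P.: Random measurement bases, quantum state distinction and applications to the hidden subgroup problem. In: CCC (2006)
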